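# On the Time to Exact Identification by Set Membership Estimation for Linear Systems with Saturated Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence analyses of set membership estimation (SME) bound the speed at which the membership set shrinks. This paper asks when the set becomes a single point, which can happen if the disturbance lies on the boundary of its convex bound with probability $q>0$. For general symmetric convex bounds, we bound this time by an explicit invariant of the boundary normals. Our main result is a sharp threshold. If the normals are well spread, as for Gaussian noise saturated on an $\ell_p$ ball with $1\le p<\infty$, then one trajectory identifies all $n_xn_z$ parameters exactly after $(2+o(1))n_xn_z/q$ steps, and no sooner. The constant is the same for every rapidly mixing closed loop. Finally, we show that the count of two active constraints per unknown, which is classical for independent data, fails along trajectories driven by the corners of a box.

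## I. Introduction

Set membership estimation identifies a linear system $x_{t+1}=A^*x_t+B^*u_t+w_t$ by keeping every parameter whose residuals lie in a known set $\mathbb W$. Li et al. [2] gave its first non-asymptotic rates on trajectory data, for $\ell_\infty$ balls. Xu and Li [1] extended them to convex sets through the probability $p_w(\epsilon)$ that $w_t$ falls within $\epsilon$ of a given supporting hyperplane.

These works only need disturbances that come close to $\partial\mathbb W$. However, a disturbance is often bounded because its source saturates, and it then lies exactly on $\partial\mathbb W$ a positive fraction of the time. Each such step gives a constraint that is active at the true parameter, and enough of these constraints leave no other parameter feasible. This leads to our question: **how long does it take until SME identifies the system exactly?**

Existing rates say little about this time. For noise uniform on a sphere, [1] bounds the diameter by a quantity of order $T^{-2/(n_x-1)}$, up to logarithms, which never vanishes. For independent data, the theorems of Wendel [9] and Cover [10] suggest an answer of two active constraints per unknown. Their argument flips the sign of one constraint while fixing the others. On a trajectory this is impossible, since flipping $w_t$ changes all later regressors.

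**Contributions.** Theorem 1 bounds the identification time for symmetric convex sets under the excitation assumption of [1], and gives a lower bound for polytopes. Theorem 2, our main result, establishes the sharp threshold $2n_xn_z/q$ on a single trajectory. Theorem 3 shows that temporal dependence can change the leading constant, already for $A^*=\rho I$ with noise on the vertices of a cube.

**Related works.** The size of the membership set is studied in [4], [5] for regression, in [1], [2] for linear systems, and in [6], [7] for bilinear and analytic systems. The $\Omega(1/T)$ lower bound of [3] assumes that the boundary carries no mass. When finitely many facets carry mass, the bounds of [1], [2] do imply exact identification, and Section III compares the sample sizes. We know of no earlier sharp threshold for SME on a trajectory.

Thresholds for random conic problems are governed by the statistical dimension, for Gaussian data [11] and for matrices with independent entries [12]. Universality under dependence is known for the risk of penalized logistic regression [13]. That dependence can alter Cover's constant was observed numerically in [14], for a perceptron trained on a bit sequence.

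Our proofs borrow the rescaling of Tyler [16] and Forster [17], Gaussian PAC-Bayes smoothing [18], and the small-ball method [21]. Adding one constraint and computing the linear response is the idea of the cavity method [15]. The sign exchange in Appendix C is modeled on an argument from percolation [19].

**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $x_+=\max\{x,0\}$. The orthogonal projection onto a subspace $E$ is $P_E$. The letter $C$ denotes a universal constant.

**Mathematical preliminaries.** Let $\Pi$ be the Euclidean projection onto a closed convex cone $\mathcal C$, with polar cone $\mathcal C^\circ$. The map $\Pi$ is 1-Lipschitz and is the gradient of the convex function $\frac12\|\Pi(\cdot)\|^2$. The point $\Pi(x)$ is the unique $p\in\mathcal C$ with $x-p\in\mathcal C^\circ$ and $x-p\perp p$. For a standard Gaussian $G$, the *statistical dimension* [11] is
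$$\delta(\mathcal C)=\mathbb E\|\Pi(G)\|^2=\mathbb E\langle G,\Pi(G)\rangle=\mathbb E\operatorname{dist}(G,\mathcal C^\circ)^2 .$$
We use Gaussian concentration and the Hanson–Wright, Sudakov, symmetrization and contraction inequalities in their standard forms [20].

## II. Problem Formulation

Let $\theta^*=(A^*,B^*)\in\mathbb R^{n_x\times n_z}$ and $z_t=(x_t^\top,u_t^\top)^\top$, so that $x_{t+1}=\theta^*z_t+w_t$. Systems without inputs are allowed. Let $\mathcal F_t=\sigma\{w_0,\dots,w_{t-1},z_0,\dots,z_t\}$. The membership set is
$$\Theta_T=\{\hat\theta:\ x_{t+1}-\hat\theta z_t\in\mathbb W\ \text{ for }0\le t<T\}.$$

**Definition 1 (Identification time).** $\tau=\inf\{T:\Theta_T=\{\theta^*\}\}$.

The event $\{\tau\le T\}$ can be checked from the data. If $w_t$ never lies on $\partial\mathbb W$, then $\tau=\infty$.

**Assumption 1 (Symmetric saturated noise).** The set $\mathbb W=-\mathbb W$ is compact and convex with nonempty interior. The $w_t\in\mathbb W$ are i.i.d. and symmetric, and $w_t$ is independent of $\mathcal F_t$. Moreover, $q=\mathbb P(w_t\in\partial\mathbb W)>0$, and when $w_t\in\partial\mathbb W$, the inward unit normal $h_t$ at $w_t$ is almost surely unique.

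Uniqueness holds if $\mathbb W$ is smooth, or if the boundary part of the noise has a density on $\partial\mathbb W$. We write $\chi_t=\mathbf 1\{w_t\in\partial\mathbb W\}$, and $h$ for a vector distributed as $h_t$ given $\chi_t=1$.

**Example 1 (Saturated Gaussian noise).** Let $\mathbb W$ be the unit $\ell_p$ ball and $w_t=v_t/\max\{1,\|v_t\|_p\}$ with $v_t\sim N(0,\sigma_v^2I)$. The limit $\sigma_v=\infty$ is allowed. For $p=2$, it gives noise uniform on the sphere.

The saturated steps define the cone
$$\mathcal C_T=\{\gamma:\ h_t^\top\gamma z_t\le0\ \text{ for all }t<T\text{ with }\chi_t=1\},$$
which contains $\Theta_T-\theta^*$. An interior point $\gamma$ of $\mathcal C_T$ satisfies every constraint with $z_t\ne0$ strictly. Since the normals are unique, a small multiple of $\gamma$ then lies in $\Theta_T-\theta^*$. Therefore
$$\mathcal C_T=\{0\}\ \Rightarrow\ \tau\le T,\qquad \operatorname{int}\mathcal C_T\ne\emptyset\ \Rightarrow\ \tau>T.\tag{1}$$

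Our first result uses the excitation assumption of [1], [2], which is based on the block-martingale small-ball (BMSB) condition [8].

**Assumption 2 (Boundedness and BMSB).** Almost surely $\|z_t\|\le b_z$. For some $\sigma_z,p_z>0$, all $t\ge1$ and all unit vectors $\lambda$, we have $\mathbb P(|\lambda^\top z_{t+1}|\ge\sigma_z\mid\mathcal F_t)\ge p_z$.

## III. Identification Time under Assumption 2

Define the *hitting cost*
$$s=\sup_{E\ne\{0\}}\frac{\dim E}{q\,\mathbb P(P_Eh\ne0)},$$
where $E$ ranges over the subspaces of $\mathbb R^{n_x}$.

**Theorem 1.** *Let Assumption 1 hold.*

*(i) Under Assumption 2, for every $\epsilon\in(0,1)$, we have $\mathbb P(\tau\le T)\ge1-\epsilon$ whenever*
$$T\ge C\,\frac{s}{p_z}\left(\frac{b_z^2}{\sigma_z^2}+\log\frac1\epsilon\right)\log^2\frac{2sq}{p_z}.\tag{2}$$

*(ii) If $\mathbb W$ is a polytope, then $\mathbb E\tau\ge s\,n_z$ under every control policy.*

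The proof is in Appendix A.

**On the hitting cost.** A saturated step constrains errors with columns in $E$ to first order only if $P_Eh_t\ne0$. Thus $s$ is the waiting time for the least observed subspace. Always $s\ge n_x/q$. Equality holds if $\mathbb E hh^\top=I/n_x$, because $\mathbb P(P_Eh\ne0)\ge\mathbb E\|P_Eh\|^2$. This covers Example 1 for all $1\le p\le\infty$.

**On the sample size.** Suppose that $b_z/\sigma_z=O(\sqrt{n_z})$ and $p_z$ is a constant. For polytopes, the two parts of Theorem 1 then agree up to the squared logarithm. Letting the target diameter tend to zero in [1, Theorem 2] gives $\tilde O(n_xn_z^2/p_w(0))$ samples. For noise uniform on the surface of a cube, this is $\tilde O(n_x^2n_z^2)$. For the surface of an $\ell_1$ ball it is exponential in $n_x$, and for a sphere it is infinite. In all three cases, (2) gives $O(n_xn_z\log^2n_x)$.

## IV. A Sharp Threshold

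### A. An Assumption on the Spread of the Normals

We now consider a sequence of systems indexed by $n=n_x\to\infty$. A family of events is *overwhelming* if, for some $c>0$ and all large $n$, each has probability at least $1-\exp(-n^c)$. We write $X\prec Y$, or $X=O_\prec(Y)$, if $|X|\le n^\epsilon Y$ is overwhelming for every fixed $\epsilon>0$.

**Definition 2 (Diffuse vectors).** A centered random vector $y$ is *diffuse* if $\mathbb Eyy^\top=I$, $\mathbb E\|y\|^4\le n^{O(1)}$, and, uniformly over deterministic matrices $M$,
$$y^\top My-\operatorname{tr}M\prec\|M\|_F.\tag{3}$$

In particular, $y^\top My\prec\operatorname{tr}M$ for $M\succeq0$, and $v^\top y\prec\|v\|$ for deterministic $v$.

We use a randomly perturbed linear policy $u_t=Kx_t+\eta_t$ with $x_0=0$. The $\eta_t$ are i.i.d. and independent of the disturbances. Then $z_{t+1}=Fz_t+e_t$, where
$$F=\begin{pmatrix}I\\K\end{pmatrix}\theta^*,\qquad e_t=\begin{pmatrix}w_t\\Kw_t+\eta_{t+1}\end{pmatrix}.$$
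For a stable loop, let $\Sigma_z$ be the stationary covariance of $z_t$. The *mixing time* $\ell$ is the least $j$ with $\|\Sigma_z^{-1/2}F^j\Sigma_z^{1/2}\|\le1/2$.

**Assumption 3 (Diffuse noise and rapid mixing).**

1. The covariances $\Sigma_w$ and $\Sigma_\eta$ are nonsingular, and $\sqrt n\,h$, $\Sigma_w^{-1/2}w_t$ and $\Sigma_\eta^{-1/2}\eta_t$ are diffuse.
2. The closed loop is stable and $\ell=n^{o(1)}$.
3. Both $n_z$ and $1/q$ are at most $n^{O(1)}$.

Given part 3, part 1 holds in Example 1 for every fixed $1\le p<\infty$, with $\eta_t$ Gaussian or uniform on a box (Appendix D). Since $\tau$ does not depend on the state coordinates, weighted balls and ellipsoids are covered too. Part 2 holds if $\|F^j\|\le n^{O(1)}\rho^j$ for a fixed $\rho<1$ and $\Sigma_z$ has a polynomially bounded condition number.

### B. The Threshold under Assumption 3

**Theorem 2.** *Under Assumptions 1 and 3, there is $c>0$ such that*
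$$\mathbb P\left(\left|\tau-\frac{2n_xn_z}{q}\right|\le n_x^{-c}\,\frac{n_xn_z}{q}\right)\longrightarrow1 .$$

The proof is in Appendix B.

**On the threshold.** Shortly before time $2n_xn_z/q$, the membership set has positive volume. Shortly after, it is a point. The threshold does not depend on $A^*$, $B^*$, $K$ or the size of the exploration noise, and it depends on $\mathbb W$ only through $q$. The theorem includes $q=1$ without inputs, where the same vectors $w_t$ generate both the normals and the regressors.

**On the proof.** We follow $\delta(\mathcal C_t)$ forward in time. It starts at $n_xn_z$. We show that a new constraint lowers it by a ratio of two quadratic forms in the regressor. Both forms are insensitive to the last few constraints, so they can be evaluated on an older cone that is nearly independent of the regressor. They have equal traces, and this makes the average loss $1/2$ per saturated step. The argument never counts sign patterns.

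## V. Disturbances at the Corners of a Box

Let $\mathbb W=[-1,1]^n$, let $w_t$ be uniform on its vertices, and suppose that there are no inputs. Each step now gives $n$ active constraints, one for each row of $A^*$. If the regressors were independent of the disturbances and in general position, Wendel's formula [9] would give $\tau=(2+o(1))n$. This is again two active constraints per unknown. On a trajectory, this prediction is wrong.

**Theorem 3.** *Fix $0<\rho<1$, and let $x_{t+1}=\rho x_t+w_t$ with $x_0=0$ and $w_t$ as above. For SME over all $n\times n$ matrices,*
$$\mathbb P\big(\tau>(2+\rho^2/16)\,n\big)\longrightarrow1\qquad(n\to\infty).$$

The proof is in Appendix C.

**Differences between Theorems 2 and 3.** This system mixes in constant time and has diffuse disturbances. What changes is the geometry of the constraints. In Theorem 2, consecutive normals are nearly orthogonal. At the corners of a box, consecutive constraints act on the same row, and one state coordinate records their signs. That single coordinate delays identification by a number of steps proportional to $n$.

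## VI. Conclusions and Future Directions

Under saturated disturbances, SME identifies a linear system exactly in finite time. For diffuse normals, this time is asymptotically $2n_xn_z/q$, whatever the rapidly mixing dynamics. We have not determined: 1) the exact constant in Theorem 3; 2) whether the logarithms in (2) are needed; 3) the threshold for asymmetric noise or slowly mixing systems.

## Appendix

### List of Contents

- Appendix A proves Theorem 1.
- Appendix B proves Theorem 2.
- Appendix C proves Theorem 3.
- Appendix D verifies diffuseness in Example 1.

Throughout, $n=n_x$, $d=n_z\ge n$ and $D=nd$. The matrix $G\in\mathbb R^{n\times d}$ is standard Gaussian and independent of the trajectory, and $\mathbb E_G$ averages over $G$ only.

### A. Proof of Theorem 1

For part (i), we may assume that $s<\infty$. Put $\nu=1/(2sq)$, so that $\mathbb P(P_Eh\ne0)\ge2\nu\dim E$ for all $E$.

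**Step 1: Rescaling the normals.**

**Claim 1.** *There is $\Sigma\succ0$ such that $\tilde h=\Sigma^{1/2}h/\|\Sigma^{1/2}h\|$ satisfies $\mathbb E\tilde h\tilde h^\top\succeq\nu I$.*

*Proof.* For each $E\neq\{0\}$, there is $\epsilon_0\in(0,1)$ with $\mathbb P(\|P_Eh\|>2\epsilon_0)\ge\frac32\nu\dim E$. The same bound holds with threshold $\epsilon_0$ for all nearby subspaces. By compactness, a single $\epsilon_0$ gives $\mathbb P(\|P_Eh\|>\epsilon_0)\ge\frac32\nu\dim E$ for all $E$.

Let $\Sigma\succeq I$ have eigenvalues $e^{\omega_1}\ge\dots\ge e^{\omega_n}$, and put $\omega_{n+1}=0$. Let $E_k$ be spanned by the first $k$ eigenvectors. Considering the first $k$ with $\|P_{E_k}h\|>\epsilon_0$ gives
$$\log h^\top\Sigma h\ge2\log\epsilon_0+\sum_k(\omega_k-\omega_{k+1})\mathbf 1\{\|P_{E_k}h\|>\epsilon_0\}.$$
Hence $\mathbb E\log h^\top\Sigma h\ge2\log\epsilon_0+\frac32\nu\log\det\Sigma$. It follows that $\mathbb E\log h^\top\Sigma h-\nu\log\det\Sigma$ attains its minimum on $\{\Sigma\succeq I\}$. At a minimizer, the derivative in each direction $vv^\top$ is nonnegative:
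$$\mathbb E\frac{(h^\top v)^2}{h^\top\Sigma h}\ge\nu\,v^\top\Sigma^{-1}v .$$
Substituting $v=\Sigma^{1/2}v'$ proves the claim. ∎

Replacing $h_t$ by $\tilde h_t$ and $z_t$ by $z_t/\sigma_z$ changes $\mathcal C_T$ by a linear bijection. We may thus assume that $\mathbb Ehh^\top\succeq\nu I$, $\sigma_z=1$ and $\|z_t\|\le b$, where $b\ge1$ is the original ratio $b_z/\sigma_z$.

**Step 2: A uniform bound at one scale.** Fix $r,\alpha,\lambda>0$, and let $N=\lfloor(T-1)/2\rfloor$. Define
$$\pi_r(\gamma)=\mathbb P(\|\gamma^\top h\|>r),\qquad X_t(\gamma)=\chi_t\mathbf 1\{h_t^\top\gamma z_t>r\}.$$
Symmetry of $h$ and Assumption 2 give $\mathbb E[X_t(\gamma)\mid\mathcal F_{t-1}]\ge qp_z\pi_r(\gamma)/2$ for $t\ge2$. Since $X_t$ is an $\mathcal F_{t+1}$-measurable indicator, the variable
$$Z(\gamma)=\tfrac14Nqp_z\pi_r(\gamma)-\sum_{j=1}^NX_{2j}(\gamma)$$
satisfies $\mathbb Ee^{Z(\gamma)}\le1$.

Let $\varsigma=r/(b\sqrt{2\alpha})$. By Markov's inequality, $\mathbb E_Ge^{Z(\varsigma G)}\le e^\lambda$ with probability at least $1-e^{-\lambda}$. On this event, the variational formula for relative entropy gives, simultaneously for all $\gamma$ with $\|\gamma\|_F=1$,
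$$\mathbb E_GZ(\gamma+\varsigma G)\le\frac1{2\varsigma^2}+\lambda=\frac{\alpha b^2}{r^2}+\lambda .$$

If $\gamma\in\mathcal C_T$ and $t<T$, the Gaussian tail bound gives $\mathbb E_GX_t(\gamma+\varsigma G)\le\chi_te^{-\alpha}$. Also $\mathbb E_G\pi_r(\gamma+\varsigma G)\ge\pi_r(\gamma)/2$, because $G^\top h$ has a nonnegative component along $\gamma^\top h$ with probability $1/2$. Finally, $\sum_j\chi_{2j}\le2Nq+\lambda$ with probability at least $1-e^{-\lambda}$. On these two events, every unit $\gamma\in\mathcal C_T$ satisfies
$$\pi_r(\gamma)\le\frac{16e^{-\alpha}}{p_z}+\frac{8(\alpha b^2/r^2+2\lambda)}{Nqp_z}.\tag{4}$$

**Step 3: Summing over scales.** Choose
$$J=\lceil\log_2(2/\sqrt\nu)\rceil,\qquad \alpha=\log\frac{100}{p_z\nu},\qquad \lambda=\log\frac{J+1}{\epsilon}.$$
With probability at least $1-\epsilon$, (4) holds for all $r_j=2^{-j}$ with $1\le j\le J$. A unit $\gamma\in\mathcal C_T$ would then satisfy
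$$\nu\le\mathbb E\|\gamma^\top h\|^2\le\frac\nu4+\sum_{j=1}^J4r_j^2\pi_{r_j}(\gamma)<\frac\nu2+\frac{32J(\alpha b^2+\lambda)}{Nqp_z}.$$
Under (2), the last term is at most $\nu/2$, a contradiction. Thus $\mathcal C_T=\{0\}$, and (1) proves part (i).

**Step 4: The lower bound.** A polytope coincides with a half-space near any boundary point that has a unique normal. Hence $\tau>T$ whenever $\mathcal C_T\ne\{0\}$. The matrices with columns in $E$ form a space of dimension $d\dim E$, and only steps with $\chi_t=1$ and $P_Eh_t\ne0$ constrain them. At least $d\dim E$ such steps must therefore precede $\tau$. They occur independently with probability $q\,\mathbb P(P_Eh\ne0)$. Taking the expected waiting time and the supremum over $E$ proves part (ii). ∎

### B. Proof of Theorem 2

We replace $z_t$ by $\Sigma_z^{-1/2}z_t$ and $F$ by $\Sigma_z^{-1/2}F\Sigma_z^{1/2}$, which preserves (1). Then $\|F\|\le1$, and the innovations have covariance $I-FF^\top$. All times below are at most $3D/q=n^{O(1)}$, so overwhelming events can be intersected over time.

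**Step 1: The regressor forgets its past.** Let $L=\ell\lceil\log^2n\rceil=n^{o(1)}$.

**Claim 2.** *For $t\ge L$, we can write $z_t=y_t+r_t$ with the following properties. The vector $y_t$ is a fixed function of $w_{t-L},\dots,w_{t-1}$ and $\eta_{t-L+1},\dots,\eta_t$. It satisfies (3) and $\mathbb E\|y_t\|^4\le n^{O(1)}$. For every fixed $k$, we have $\|r_t\|\prec n^{-k}$ and, for large $n$, $(1-n^{-k})I\preceq\mathbb Ey_ty_t^\top\preceq I$.*

*Proof.* Put $r_t=F^Lz_{t-L}$. Its bound follows from $\|F^L\|\le2^{-\log^2n}$ and $\|z_t\|\prec(t+1)\sqrt d$.

We have $y_t=R\zeta$, where $\zeta$ consists of at most $2L$ independent diffuse blocks $\zeta_i$, and $RR^\top=I-F^L(F^L)^\top$. This gives the two moment statements. Let $M'=R^\top MR$, so that $\|M'\|_F\le\|M\|_F$. The diagonal blocks of $\zeta^\top M'\zeta$ obey (3). For $i\ne j$, conditioning on $\zeta_j$ gives
$$\zeta_i^\top M'_{ij}\zeta_j\prec\|M'_{ij}\zeta_j\|\prec\|M\|_F .$$
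There are $n^{o(1)}$ blocks, and $|\operatorname{tr}M'-\operatorname{tr}M|\le\sqrt d\,\|F^L\|^2\|M\|_F$. Hence $y_t$ satisfies (3). ∎

**Step 2: The effect of one constraint.** For a closed convex cone $\mathcal C\subseteq\mathbb R^{n\times d}$ with projection $\Pi$, define the $d\times d$ matrices
$$M(\mathcal C)=\tfrac1n\mathbb E[G^\top\Pi(G)],\qquad N(\mathcal C)=\tfrac1n\mathbb E[\Pi(G)^\top\Pi(G)].$$
Both have trace $\delta(\mathcal C)/n$. The Jacobian of $\Pi$ is almost everywhere symmetric with spectrum in $[0,1]$. Gaussian integration by parts therefore gives $0\preceq M(\mathcal C)\preceq I$.

**Lemma 1.** *There is $\kappa\in(0,1/100]$ with the following property. Let the cone $\mathcal C$ and the unit vector $v\in\mathbb R^d$ be deterministic, with*
$$b:=v^\top M(\mathcal C)v\ge n^{-2\kappa},\qquad v^\top N(\mathcal C)v\le n^\kappa .$$
*Let $\mathcal C'=\mathcal C\cap\{\gamma:h^\top\gamma v\le0\}$. Overwhelmingly over $h$, and uniformly in $\mathcal C$ and $v$, the cone $\mathcal C$ contains a point with $h^\top\gamma v<0$, and*
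$$\delta(\mathcal C)-\delta(\mathcal C')=\frac{\mathbb E_G(h^\top\Pi(G)v)_+^2}{b}+O(n^{-1/10}).\tag{5}$$

*Proof.* Let $a=hv^\top$, which has unit norm, and let $\varphi(\cdot)=\langle a,\Pi(\cdot)\rangle$. We first show that $\varphi$ is almost affine along $a$.

*Smoothing.* Let $\sigma=n^{-1/4}$. Write $G=X+\sigma G'$, where $X$ and $G'$ are independent Gaussian matrices with entry variances $1-\sigma^2$ and $1$. Let $\bar\Pi(X)=\mathbb E_{G'}\Pi(X+\sigma G')$. Define the symmetric $n\times n$ matrix $J(X)$ by
$$u^\top J(X)u=\langle uv^\top,\nabla\bar\Pi(X)[uv^\top]\rangle .$$
Then $0\preceq J(X)\preceq I$, and Gaussian integration by parts gives
$$\operatorname{tr}J(X)=\sigma^{-1}\mathbb E_{G'}\langle G'v,\Pi(X+\sigma G')v\rangle,\qquad\mathbb E\operatorname{tr}J(X)=nb .$$
The first formula shows that $\operatorname{tr}J$ is $(\sqrt n/\sigma)$-Lipschitz. By Gaussian concentration, $\operatorname{tr}J(X)/n-b\prec n^{-1/4}$. By (3), $h^\top J(X)h-\operatorname{tr}J(X)/n\prec n^{-1/2}$. Hence the set
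$$\mathcal B=\{(X,h):|h^\top J(X)h-b|>n^{-1/5}\}$$
has probability at most $\exp(-n^{c_0})$, where $c_0>0$ does not depend on $\mathcal C$ or $v$. Fix $0<\kappa\le1/100$ with $8\kappa<c_0$, and put $\Lambda=n^{4\kappa}$.

*Moving along $a$.* For fixed $h$ and $\lambda\in[0,\Lambda]$, the likelihood ratio of $X-\lambda a$ with respect to $X$ has second moment $\exp(\lambda^2/(1-\sigma^2))$. By Cauchy–Schwarz,
$$\mathbb P\big((X-\lambda a,h)\in\mathcal B\big)\le\exp(\Lambda^2-n^{c_0}/2).$$
By Fubini's theorem and Markov's inequality, the set of $\lambda\in[0,\Lambda]$ with $(X-\lambda a,h)\in\mathcal B$ overwhelmingly has length at most $1/n$. Integrating the derivative in $\lambda$ gives
$$\langle a,\bar\Pi(X-\lambda a)\rangle=\langle a,\bar\Pi(X)\rangle-\lambda b+O(\Lambda n^{-1/5}),\qquad0\le\lambda\le\Lambda .$$

Given $X$, $h$ and $\lambda$, the variable $\varphi(G-\lambda a)$ is $\sigma$-Lipschitz in $G'$ and has mean $\langle a,\bar\Pi(X-\lambda a)\rangle$. It is thus overwhelmingly within $n^{-1/5}$ of that mean. Both quantities are 1-Lipschitz in $\lambda$, so a union bound over a grid of mesh $1/n$ gives, overwhelmingly,
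$$\varphi(G-\lambda a)=\varphi(G)-\lambda b+O(\Lambda n^{-1/5}),\qquad0\le\lambda\le\Lambda.\tag{6}$$

*The new projection.* The function $\|\Pi(G)v\|$ is 1-Lipschitz and has second moment at most $n^{1+\kappa}$. Since $\sqrt n\,h$ is diffuse, $|\varphi(G)|\le n^\kappa$ overwhelmingly. As $\Lambda b\ge n^{2\kappa}$, (6) gives $\varphi(G-\Lambda a)<0$. This proves the first assertion.

If $\varphi(G)\le0$, the projection $\Pi'(G)$ onto $\mathcal C'$ equals $\Pi(G)$. Otherwise, choose $\lambda_*\in(0,\Lambda)$ with $\varphi(G-\lambda_*a)=0$. The point $p=\Pi(G-\lambda_*a)$ lies in $\mathcal C'$, and $G-p\in\mathcal C^\circ+\lambda_*a\subseteq(\mathcal C')^\circ$ is orthogonal to $p$. Hence $\Pi'(G)=p$.

The derivative of $\|\Pi(G-\lambda a)\|_F^2$ in $\lambda$ is $-2\varphi(G-\lambda a)$, and $\varphi(G-\lambda a)$ is nonincreasing. In both cases, (6) therefore gives
$$\|\Pi(G)\|_F^2-\|\Pi'(G)\|_F^2=2\int_0^\Lambda\varphi(G-\lambda a)_+\,d\lambda=\frac{\varphi(G)_+^2}{b}+O(\Lambda^2n^{-1/5}).$$
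The error is $O(n^{-1/10})$.

By Markov's inequality, for an overwhelming set of $h$, the exceptional $G$ have probability at most $\exp(-n^c)$ for some $c>0$. The left side and $\varphi(G)_+^2/b$ both lie between $0$ and $n^{2\kappa}\|G\|_F^2$. The exceptional $G$ thus contribute negligibly, and averaging over $G$ proves (5). ∎

**Step 3: Applying Lemma 1 along the trajectory.** Write $\Pi_t,M_t,N_t,\delta_t$ for the quantities of $\mathcal C_t$. Let
$$\Delta_t=\delta_t-\delta_{t+1},\qquad t'=\max\{t-L,0\},\qquad\beta=n^{-\kappa},\qquad v_t=z_t/\|z_t\|.$$
Steps with $z_t=0$ or $\chi_t=0$ leave the cone unchanged. Define the $\mathcal F_t$-measurable event
$$\mathcal A_t=\{\delta_t\ge\beta D,\ \text{and }\Delta_j\le n^{2\kappa}\text{ for all }j<t\}.$$
For $t\ge L$, define
$$Y_t=\chi_t\,\frac{n\,\mathbb E_G(h_t^\top\Pi_{t'}(G)y_t)_+^2}{\delta_{t'}},$$
with $Y_t=\chi_t/2$ if $\delta_{t'}=0$.

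**Claim 3.** *Overwhelmingly, $\mathcal A_t$ implies the following. First, $\Delta_t\le n^{2\kappa}$. Second, $\mathcal C_{t+1}$ has nonempty interior if $\mathcal C_t$ does. Third, $\Delta_t=Y_t+O(\chi_tn^{-1/10})$ if $t\ge L$.*

*Proof.* Since $\Pi_t(G)\in\mathcal C_{t'}$, the projection inequality gives
$$\|\Pi_{t'}(G)-\Pi_t(G)\|_F^2\le\|\Pi_{t'}(G)\|_F^2-\|\Pi_t(G)\|_F^2 .$$
On $\mathcal A_t$, it follows that
$$\mathbb E_G\|\Pi_{t'}(G)-\Pi_t(G)\|_F^2\le Ln^{2\kappa}\le n^{1/5}.\tag{7}$$
By Cauchy–Schwarz and the triangle inequality, every unit $v$ then satisfies
$$|v^\top(M_t-M_{t'})v|\le n^{-2/5},\qquad\left|\sqrt{v^\top N_tv}-\sqrt{v^\top N_{t'}v}\right|\le n^{-2/5}.$$

For $t\ge L$, the vector $y_t$ is independent of $M_{t'}$ and $N_{t'}$. Apply Claim 2 to the matrices $I$, $M_{t'}$ and $N_{t'}$. Using $\|M_{t'}\|_F\le\sqrt d$ and $\operatorname{tr}N_{t'}\le d$, we obtain
$$\|z_t\|^2=d\big(1+O_\prec(n^{-1/2})\big),\qquad v_t^\top M_{t'}v_t=\frac{\delta_{t'}}D+O_\prec(n^{-1/2}),\qquad v_t^\top N_{t'}v_t\prec1 .$$
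The last two statements also hold for $t<L$, because $M_0=N_0=I$ and $\delta_0=D$. Thus, overwhelmingly on $\mathcal A_t$,
$$b_t:=v_t^\top M_tv_t=\delta_{t'}/D+O(n^{-2/5})\ge\beta/2,\qquad v_t^\top N_tv_t\prec1 .$$

Condition on $\mathcal F_t$ and on $\chi_t=1$. Lemma 1 gives
$$\Delta_t=Q_t/b_t+O(n^{-1/10}),\qquad Q_t=\mathbb E_G(h_t^\top\Pi_t(G)v_t)_+^2 .$$
Dropping the positive part bounds $Q_t$ by a positive semidefinite form in $h_t$ with trace $n\,v_t^\top N_tv_t$. Hence $Q_t\prec1$ and $\Delta_t\prec n^\kappa$, which proves the first assertion.

Lemma 1 also gives a point of $\mathcal C_t$ that satisfies the new constraint strictly. A nonempty interior is dense in $\mathcal C_t$, so the second assertion follows.

By (7) and diffuseness, replacing $\Pi_t$ by $\Pi_{t'}$ changes $\sqrt{Q_t}$ by $O_\prec(n^{-2/5})$. Substituting $v_t=(y_t+r_t)/\|z_t\|$ then gives
$$Q_t=d^{-1}\,\mathbb E_G(h_t^\top\Pi_{t'}(G)y_t)_+^2+O_\prec(n^{-2/5}).$$
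Together with $1/b_t=D/\delta_{t'}+O(n^{2\kappa-2/5})$, this proves the third assertion. ∎

**Step 4: Linear decay of the statistical dimension.** The pair $(\chi_t,h_t)$, the vector $y_t$ and $\mathcal F_{t-L}$ are independent. By symmetry and isotropy, $\mathbb E(h^\top p)_+^2=\|p\|^2/(2n)$ for every fixed $p$. Hence
$$\mathbb E[Y_t\mid\mathcal F_{t-L}]=\frac q2\big(1+O(1/n)\big).\tag{8}$$

Conditionally on $\mathcal F_{t-L}$ and $\chi_t=1$, applying (3) first to $\sqrt n\,h_t$ and then to $y_t$ gives $Y_t\prec1$. Also $Y_t\le1+n\|y_t\|^2$. Therefore $\bar Y_t=\min\{Y_t,n^\kappa\}$ overwhelmingly equals $Y_t$, and it also satisfies (8).

The variables $\bar Y_t-\mathbb E[\bar Y_t\mid\mathcal F_{t-L}]$ have second moments at most $qn^{2\kappa}$, and they are uncorrelated at lags greater than $L$. Let $T_*=\lceil2D/q\rceil$. For any deterministic $T\le T_*$, their sum over $L\le t<T$ has variance at most $Dn^{3\kappa}$. Since $D\ge n^2$, Chebyshev's inequality gives, with probability tending to one,
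$$\sum_{L\le t<T}Y_t=\frac{qT}2+O(Dn^{-1/10}),\qquad\sum_{t<T}\chi_t\le3D.\tag{9}$$
We use (9) at $T_*$ and at $T_-=\lfloor2(1-2\beta)D/q\rfloor$.

Let $\vartheta$ be the first $t$ with $\delta_t<\beta D$. By induction, the event $\mathcal A_t$ and the conclusions of Claim 3 overwhelmingly hold for all $t<\min\{\vartheta,T_*\}$. As $Y_t\ge0$,
$$D-\delta_{\min\{\vartheta,T_-\}}\le Ln^{2\kappa}+(1-2\beta)D+O(Dn^{-1/10})<(1-\beta)D .$$
Thus $\vartheta>T_-$, and $\mathcal C_{T_-}$ has nonempty interior. By (1), $\tau>T_-$.

If $\vartheta>T_*$, then (9) gives $\delta_{T_*}=O(Dn^{-1/10})<\beta D$, a contradiction. Hence $\delta_{T_*}<\beta D$ with probability tending to one.

**Step 5: Removing the remaining cone.** Condition on $\mathcal F_{T_*}$, with $\delta_{T_*}<\beta D$. Let $m=\lceil\beta^{1/4}D\rceil$, and consider the times $T_*+j(L+1)$ for $1\le j\le\lceil2m/q\rceil$. At these times, the triples $(\chi_t,h_t,y_t)$ are i.i.d. and independent of $\mathcal F_{T_*}$. With probability tending to one, at least $m$ are saturated. Condition on the $\chi_t$ at these times, and let $V_1,\dots,V_m$ be the i.i.d. matrices $\sqrt n\,h_ty_t^\top$ at the first $m$ saturated ones.

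For a unit $\gamma$, the variable $\langle V_i,\gamma\rangle$ is symmetric, with second moment in $[1-1/n,1]$ and fourth moment at most $n^{O(1)}$. Moreover, $\langle V_i,\gamma\rangle\prec1$. For every fixed $\epsilon>0$, it follows that
$$1-o(1)\le\tfrac14+n^{2\epsilon}\,\mathbb P\big(|\langle V_i,\gamma\rangle|\ge\tfrac12\big).$$
Hence $\mathbb P(\langle V_i,\gamma\rangle\ge\frac12)\ge p_0:=\beta^{1/16}$ for large $n$, uniformly in $\gamma$.

The unit vectors of $\mathcal C_{T_*}$ have Gaussian width at most $\sqrt{\beta D}$. By Sudakov's inequality, they admit a $\beta^{1/4}$-net whose cardinality has logarithm at most $C\beta^{1/2}D=o(mp_0)$. By Chernoff's bound, with probability tending to one, every net point satisfies $\sum_i\langle V_i,\gamma\rangle_+\ge mp_0/4$. Symmetrization and contraction give
$$\mathbb E\sup_{\|\gamma'\|_F\le\beta^{1/4}}\sum_i|\langle V_i,\gamma'\rangle|\le\beta^{1/4}\big(m+4\sqrt{mD}\big)\le5\beta^{1/8}m=o(mp_0).$$

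Thus, with probability tending to one, every unit $\gamma\in\mathcal C_{T_*}$ has $\langle V_i,\gamma\rangle\ge p_0/8$ for some $i$. At the corresponding time,
$$h_t^\top\gamma z_t\ge\frac{p_0}{8\sqrt n}-\|r_t\|>0,$$
so $\gamma$ is excluded. By (1),
$$\tau\le T_*+(L+1)\lceil2m/q\rceil+1\le(2+n^{-\kappa/5})D/q .$$
Together with $\tau>T_-$, this proves Theorem 2 with $c=\kappa/5$. ∎

### C. Proof of Theorem 3

We use the following consequence of [12, Theorem I(a)]. Fix $\epsilon>0$. Let $X$ be a $T\times m$ matrix of independent random signs with $m\ge2\epsilon T$, and let $\mathcal Q\subseteq\mathbb R^T$ be a deterministic closed convex cone with $\delta(\mathcal Q)\le m-\epsilon T$. Then, uniformly in $\mathcal Q$,
$$\mathbb P\big(\ker X^\top\cap\mathcal Q=\{0\}\big)\to1\qquad(T\to\infty).\tag{10}$$
The cited theorem also asks that $\delta(\mathcal Q)$ be at least proportional to $T$. This can be arranged by enlarging $\mathcal Q$.

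**Step 1: Reduction to a cone of time series.** Let $T=\lceil(2+\rho^2/16)n\rceil$. Let $\varepsilon_t$ be the first coordinate of $w_t$, and let row $t$ of $X\in\mathbb R^{T\times(n-1)}$ consist of the other coordinates of $w_{t-1}$. Then $X$ is independent of $\varepsilon$.

Consider an error matrix whose only nonzero row is the first, $(c,\gamma'^\top)$. The sequence $f_t=(c,\gamma'^\top)x_t$ is determined by
$$f_0=0,\qquad f_t-\rho f_{t-1}=c\,\varepsilon_{t-1}+(X\gamma')_t .$$
A small multiple of this error is feasible through time $T$ if $\varepsilon_tf_t\ge0$ for $1\le t\le T$. Hence $\tau>T$ if the range of $X$ contains a nonzero vector of the polyhedral cone
$$\mathcal K=\{(f_t-\rho f_{t-1}-c\,\varepsilon_{t-1})_{t=1}^T:\ f_0=0,\ \varepsilon_tf_t\ge0,\ c\in\mathbb R\}.$$
This cone has nonempty interior. By separation, it suffices that $\ker X^\top\cap\mathcal K^\circ=\{0\}$. We will show that, with probability tending to one,
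$$\delta(\mathcal K^\circ)\le\left(\tfrac12-\tfrac{\rho^2}{60}\right)T.\tag{11}$$
Since $(\frac12-\frac{\rho^2}{60})(2+\frac{\rho^2}{16})<1$, the theorem then follows from (10), applied conditionally on $\varepsilon$.

**Step 2: Exchanging a random sign for a random equality.** Let $\mathcal Q$ be a closed convex cone and $l$ a linear functional. The projections of a point onto $\mathcal Q\cap\{l\ge0\}$ and $\mathcal Q\cap\{l\le0\}$ are, in some order, its projections onto $\mathcal Q$ and $\mathcal Q\cap\{l=0\}$.

Indeed, suppose that the projection onto $\mathcal Q$ has $l\ge0$. It is then also the projection onto $\mathcal Q\cap\{l\ge0\}$. The projection onto $\mathcal Q\cap\{l\le0\}$ must have $l=0$, since otherwise it would minimize the distance locally, and hence globally, on $\mathcal Q$.

Consequently, when averaging a function of the projection, we may replace an inequality with a uniformly random sign by an equality imposed with probability $1/2$.

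**Step 3: Computation on one block.** Fix a block length $k$, and let $g\sim N(0,I_k)$. Let $r$ be $g$ minus its projection onto
$$\{(f_t-\rho f_{t-1})_{t=1}^k:\ f_0=f_k=0,\ \varepsilon_tf_t\ge0\text{ for }0<t<k\}.$$
Applying Step 2 to every sign replaces this cone by a subspace of mean dimension $(k-1)/2$. Hence $\mathbb E\|r\|^2=(k+1)/2$.

Next, fix $0<j<k$, and apply Step 2 to every sign except $\varepsilon_j$. The cone becomes $H\cap\{\varepsilon_jf_j\ge0\}$ for a random subspace $H$. Let $\xi$ be the element of $H$ of least norm with $f_j=1$, and let $e=\xi/\|\xi\|$. Then
$$r=P_{H^\perp}g+\langle e,g\rangle\mathbf 1\{\varepsilon_j\langle e,g\rangle<0\}\,e,\qquad\mathbb E_g[\varepsilon_jr_{j+1}]=-\frac{\xi_{j+1}}{\sqrt{2\pi}\,\|\xi\|}.$$
Taking $f$ to be the indicator of $\{j\}$ shows that $\|\xi\|^2\le1+\rho^2\le2$.

Let $j+i$ be the first index after $j$ at which $f$ is forced to vanish. Then $(\xi_{j+1},\dots,\xi_{j+i})$ is the least-norm solution of
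$$\rho^i+\sum_{a=1}^i\rho^{i-a}\xi_{j+a}=0 .$$
Thus $\xi_{j+1}<0$. Moreover, $\xi_{j+1}=-\rho$ when $i=1$, which has probability at least $1/2$. Therefore
$$\mathbb E[\varepsilon_jr_{j+1}]\ge\mu:=\frac{\rho}{4\sqrt\pi},\qquad0<j<k .$$
For $j=0$, this expectation is zero by independence. It follows that
$$\mathbb E\sum_{t=1}^k(r_t-\mu\varepsilon_{t-1})^2\le\frac{k+1}2-2\mu^2(k-1)+\mu^2k=k\left(\frac12-\frac{\rho^2}{16\pi}\right)+O(1).\tag{12}$$

**Step 4: Joining the blocks.** Split $\{1,\dots,T\}$ into blocks of length $k$. Given $g\sim N(0,I_T)$, use the sequence $f$ from Step 3 on each full block and $f=0$ on the remainder, and take $c=-\mu$. This defines a point of $\mathcal K$.

Hence $\delta(\mathcal K^\circ)=\mathbb E_g\operatorname{dist}(g,\mathcal K)^2$ is at most $O(k)$ plus a sum of $\lfloor T/k\rfloor$ terms. These terms are i.i.d. bounded functions of disjoint blocks of $\varepsilon$, and their mean is bounded by (12). Since $16\pi<60$, a large fixed $k$ and the law of large numbers give (11). ∎

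### D. Diffuseness in Example 1

Let $y$ have at most $n^{O(1)}$ i.i.d. symmetric coordinates, drawn from a fixed law with unit variance and stretched-exponential tails. Truncating the coordinates at a small power of $n$ and applying the Hanson–Wright inequality shows that $y$ is diffuse. This covers exploration noise that is Gaussian or uniform on a box.

In Example 1, write $v_t=\sigma_vg$ with $g\sim N(0,I_n)$, and fix $1\le p<\infty$. The disturbance is a scalar multiple of $g$. The normal is almost surely unique, and it is a scalar multiple of $(\operatorname{sign}(g_i)|g_i|^{p-1})_i$.

Each vector thus has the form $Ry$, with $y$ as above and $R$ a scalar. The scalar is determined by $\sum_i|g_i|^p$ or $\sum_i|g_i|^{2p-2}$. Concentration of these sums gives $R=R_0(1+O_\prec(n^{-1/2}))$ for a deterministic $R_0$. Since $|\operatorname{tr}M|\le\sqrt n\,\|M\|_F$, the vector $Ry/R_0$ still satisfies (3). Its norm is at most $\|g\|+n^{O(1)}$, which gives the moment bound.

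Conditioning on saturation multiplies probabilities by at most $1/q=n^{O(1)}$, so these statements also hold for $h$. Finally, both laws are invariant under signed permutations. Their covariances are therefore $R_0^2(1+O(n^{-1/2+\epsilon}))I$ for every fixed $\epsilon>0$, and exact normalization preserves (3). ∎
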